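# 2-D Acyclic Directed Formation Control Based on Complex-Weighted Local Bearings

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study planar formations of single integrators on acyclic directed graphs, with unknown bounded disturbances, no communication, and unaligned local frames that may rotate at bounded rates. Two leaders maneuver the formation with bounded velocities, at a mutual distance bounded above and away from zero. The bipolar-coordinate scheme of Mehdifar et al. achieves prescribed performance on triangulated graphs when every follower measures a ratio of distances besides two bearings. We show that a third bearing can replace the ratio, and that triangulation is unnecessary. From all initial positions of the followers, bounded inputs bring the position errors within prescribed bounds by a prescribed time and keep them there. The bounds may decay to zero unless a bearing-only follower is concyclic or collinear with its three neighbors in the target. The sensing requirement, two bearings and a ratio or else three bearings, is also necessary in this model, so the first follower must keep its ratio sensor. If the frames are fixed, the orientation of the formation is nearly constant, and the bounds have a positive limit, then two bearings per follower suffice and no ratio is needed.

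## I. Introduction

Formation control methods differ mainly in what the agents must measure and in what they must have in common [2]. Bearings are attractive measurements because a camera provides them directly. Bearing-only laws with almost global convergence are known for undirected and directed graphs [3], [4], but they need a common orientation or measurements of the relative orientations of the agents.

Without a common orientation, global results usually rely on distance information. The orthogonal error variables of [5] require relative positions. So does the linear law of [6], which converges globally on non-triangulated acyclic graphs and performs maneuvers when all agents know the reference velocity. The recent laws of [7], [8] need only a tree, but they use relative positions together with communication.

Mehdifar, Bechlioulis, Hendrickx, and Dimarogonas [1] weakened the sensing considerably. In their scheme, each follower of an acyclic triangulated graph measures the bearings of two neighbors and the ratio of its distances to them. Their main theorem [1, Theorem 2] keeps the follower's bipolar coordinates within prescribed bounds and keeps neighbors apart, despite unknown disturbances and a moving leader. The convergence is almost global, and it is practical in the sense that the bounds have positive limits. A 3-D version without disturbances appears in [9]. Both schemes need a ratio measurement at every follower, which calls for markers of equal size or models of the neighbors [1, Remark 3].

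Less is known when only local bearings are available. Global convergence for three agents was proved in [10], and local convergence for larger formations in [11]. Navigation by the angles between three stationary landmarks was studied in [12], [13], and acyclic formations with three leaders in [14]. These are the closest predecessors of the three-neighbor sensing used here. The Fermat–Weber law of [15] is a positive combination of local bearings, so its targets lie in the convex hull of the landmarks. To our knowledge, no earlier communication-free scheme based on local bearings gives global convergence with prescribed performance under unknown disturbances and unknown maneuvers.

In this paper we obtain such a result by giving the bearings complex weights. The weights come from an inversion of the target formation about the follower's desired position. When the neighbors are in place, the weighted sum makes an acute angle with the direction to the desired position at every other point of the plane. This includes the circle through the three neighbors, on which the measurements do not determine the follower's position.

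Several ingredients are borrowed. Complex weights on relative positions underlie the complex Laplacian [16]. Monotonicity of the bearing map is used with a common frame in [17]. Our regulation law is a prescribed performance, or funnel, controller [18], [19], with bounds that may vanish as in [20]. Our approach maneuver is a sampled form of the growing gains of prescribed-time control [21].

The contributions, all for planar single integrators on acyclic graphs, are the following.

- We give an explicit error that is linear in three local bearings, and prove a global inequality for it that tolerates errors of the neighbors (Lemma 1). With static leaders, no disturbances and a nondegenerate target, any positive multiple of it is a globally convergent control law (Theorem 1).
- We obtain prescribed performance after a prescribed time, from all initial positions, when each follower has either two bearings and a ratio or three bearings (Theorem 2). For nondegenerate targets the errors can be made to tend to zero. Under the hypotheses of [1], our laws also provide all the guarantees of [1, Theorem 2] from time zero.
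- We prove that this sensing condition is necessary when the frames may rotate, even for controllers with memory (Theorem 3).
- For fixed frames, nearly constant orientation and bounds with a positive limit, we remove every ratio measurement without adding an edge to the graphs of [1] (Corollary 1).

A follower without a ratio sensor has weaker transient guarantees than the followers in [1]. No bound is prescribed for it before the chosen time. It avoids collocation from almost every initial position, but the exceptional set depends on the disturbance. Remark 3 explains this limitation.

## II. Problem Formulation

We identify the plane with $\mathbb C$ and write $\iota$ for the imaginary unit. Let $\langle a,b\rangle=\operatorname{Re}(\bar ab)$, $\operatorname{sgn}a=a/|a|$ for $a\ne0$, and $\operatorname{sgn}0=0$. The Euclidean norm of a tuple is $\|\cdot\|$. We will use the elementary bound
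$$|\operatorname{sgn}a-\operatorname{sgn}b|\le 2|a-b|/|b|,\qquad b\neq0. \tag{1}$$

The agents obey
$$\dot p_k=u_k+\delta_k(t),\qquad k=1,\dots,n, \tag{2}$$
where $\delta_k$ is measurable and bounded, with an unknown bound. The frame of agent $k$ has an unknown Lipschitz heading $\vartheta_k(t)$, so a vector $v$ has the local coordinates $v^{[k]}=\exp(-\iota\vartheta_k)v$. Each agent measures and acts in its own frame. The agents know the time $t$ and do not communicate.

Agents 1 and 2 are the *leaders*, and the others are *followers*. Put $s=p_2-p_1$.

**Assumption 1.** The trajectories $p_1,p_2$ are Lipschitz, and $0<\inf_t|s(t)|\le\sup_t|s(t)|<\infty$.

The followers know none of these bounds. For a bounded reference distance, the leader laws of [1, Theorem 1] produce such trajectories.

The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is acyclic: agent $k$ senses a set $\mathcal N_k\subseteq\{1,\dots,k-1\}$ of *neighbors*, and $\mathcal N_2=\{1\}$. Let $p_{ki}=p_i-p_k$ and $z_{ki}=\operatorname{sgn}p_{ki}$. A *bearing follower* measures only $z_{ki}^{[k]}$, $i\in\mathcal N_k$. A *ratio follower* also measures ratios of distances, so it knows the vectors $p_{ki}^{[k]}$, $i\in\mathcal N_k$, up to a common positive factor.

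**Assumption 2.** Every ratio follower has at least two neighbors, and every bearing follower has at least three.

Under this assumption we discard surplus edges, so that the numbers are exactly two and three. Only agent 3 is forced to be a ratio follower. In [1], all followers are ratio followers and the two neighbors of each are adjacent.

The desired shape is given by distinct points $q_1=0$, $q_2=1$, $q_3,\dots,q_n$. Write $q_{ki}=q_i-q_k$. We call the target *nondegenerate* if the following holds.

**Assumption 3.** For each bearing follower $k$, no circle or line contains $q_k$ and the three points $q_i$, $i\in\mathcal N_k$.

The leaders fix the translation, scale and orientation. The desired positions and the normalized position errors are
$$p_k^*=p_1+sq_k,\qquad x_k=(p_k-p_k^*)/s. \tag{3}$$
Thus $x_1=x_2=0$ and $p_{ki}=s(q_{ki}+x_i-x_k)$.

A *performance function* is a positive, nonincreasing, Lipschitz function $\rho$ with $\rho(0)=1$. Its limit $\rho_\infty$ may be zero. Given $\rho$ and $T,\varepsilon>0$, the objective is to ensure, with inputs that are bounded on $[0,\infty)$, that
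$$|x_k(t)|<\varepsilon\rho(t)\qquad\text{for all }t\ge T,\quad k=3,\dots,n. \tag{4}$$

**Remark 1.** For small $\varepsilon$, (4) keeps all pairs of agents apart after time $T$. It also bounds the error of every angle and every logarithmic ratio of distances, measured or not, by $C\varepsilon\rho(t)$, where $C$ depends only on $q$.

## III. Main Results

We first study a weighted sum of three bearings and use it to define the formation errors. We then give the control laws and the convergence theorems. The last two subsections treat necessity and the case of constant orientation.

### A. Characterization of the Desired Position Based on Three Bearings

Let $b=(b_i)$ be a triple of non-collinear complex numbers, and define
$$c_i=b_i-\tfrac13\sum_jb_j,\qquad B=\|b\|,\qquad \chi=\frac1B\min_{|\omega|=1}\Big(\sum_i\operatorname{Im}(c_i\omega)^2\Big)^{1/2}. \tag{5}$$
Then $\sum_ic_i=0$, $\|c\|\le B$ and $0<\chi\le1$. For $x\in\mathbb C$ and $\nu\in\mathbb C^3$, let
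$$y_i=1-b_ix+\nu_i,\qquad F(x,\nu)=\frac1B\sum_i\bar c_i\operatorname{sgn}y_i. \tag{6}$$
In the application, $x$ is the position error of a follower and $\nu$ collects the errors of its neighbors.

**Lemma 1.** Put $X=B|x|$.

(a) $|F|\le2(X+\|\nu\|)$.

(b) If $\|\nu\|\le\chi X/24$, then
$$B\langle x,F\rangle\le-\frac{\chi^2X^2}{48(1+2X)}.$$

(c) If $X+\|\nu\|\le\chi^2/8$, then $F$ is smooth near $(x,\nu)$, and its real derivative in $x$ satisfies $\langle\xi,\partial_xF[\xi]\rangle\le-\frac12B\chi^2|\xi|^2$ for all $\xi\in\mathbb C$.

Parts (a) and (b) remain true if each occurrence of $\operatorname{sgn}0$ in (6) is replaced by any point of the closed unit disc.

*Proof:* See Appendix A. ∎

Part (b) places no upper bound on $x$. In particular, $F(x,0)=0$ only at $x=0$.

### B. Formation Errors

*1) The three-bearing error.* Each follower $k$ uses three *reference points*. For a bearing follower, these are its neighbors. A ratio follower with neighbors $i,j$ adds the virtual point $p_l=(1-\lambda)p_i+\lambda p_j$, whose bearing it can compute. The quantities $q_l$ and $x_l$ are defined by the same combination. We take $\lambda=1/2$ if $q_i,q_j,q_k$ are not collinear, and $\lambda=(1+\iota)/2$ otherwise. In both cases $q_l$ lies off the circle or line through $q_i,q_j,q_k$, and $|x_l|\le\sqrt2\max\{|x_i|,|x_j|\}$.

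Let $i$ now range over the three reference points, and put $b_i=1/q_{ki}$. Inversion maps the circles and lines through the origin to lines, and conversely. Hence the $b_i$ are non-collinear under Assumption 3. Let $c_i,B_k,\chi_k$ be given by (5), and define
$$e_k=\frac1{B_k}\sum_i\bar c_i\,(\operatorname{sgn}b_i)\,z_{ki}. \tag{7}$$
The weights are constant, so the same formula gives $e_k^{[k]}$ from the local bearings. Since $b_ip_{ki}=s(1-b_ix_k+b_ix_i)$, we have
$$e_k=(\operatorname{sgn}s)\,F(x_k,\nu),\qquad \nu_i=b_ix_i,\qquad \|\nu\|\le\sqrt2B_k\max_{j<k}|x_j|. \tag{8}$$

*2) The error in a triangulated core.* Followers that are equipped and connected as in [1] can be given guarantees from time zero. A *core* is any set $\mathcal C$ of ratio followers such that the neighbors $i<j$ of each member lie in $\mathcal C\cup\{1,2\}$ and satisfy $i\in\mathcal N_j$. The empty set is always a core. In the setting of [1], the set of all followers is a core.

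For $k\in\mathcal C$, the bipolar coordinates of [1] are defined by $p_{kj}/p_{ki}=\exp(-r_k+\iota\alpha_k)$. Let $r_k^*,\alpha_k^*$ be their target values. The specification of [1] has the form
$$-a^-_{r_k}\rho(t)<r_k-r_k^*<a^+_{r_k}\rho(t),\qquad -a^-_{\alpha_k}\rho(t)<\alpha_k-\alpha_k^*<a^+_{\alpha_k}\rho(t), \tag{9}$$
where the positive constants are chosen so that (9) holds at $t=0$. We require (9) for some representative of $\alpha_k$ modulo $2\pi$. Agent $k$ can compute $\operatorname{sgn}p_{ij}$ in its frame, as well as
$$w_k=\frac{p_k-p_i}{p_j-p_i}=W(r_k,\alpha_k),\qquad W(r,\alpha)=\frac1{1-\exp(-r+\iota\alpha)}. \tag{10}$$
Let $w_k^*=q_{ik}/q_{ij}$, and let $\mathcal F_k(t)\subseteq\mathbb C\setminus\{0,1\}$ be the set of values of $w_k$ allowed by (9).

**Lemma 2.** Let $w_k(0)\in\mathcal F_k(0)$ and $T_k>0$. There is a Lipschitz path $\hat w_k$ with $\hat w_k(0)=w_k(0)$ and $\hat w_k(t)=w_k^*$ for $t\ge T_k$ such that, for all small enough $\gamma_k>0$,
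$$\{w:|w-\hat w_k(t)|\le\gamma_k\rho(t)\}\subseteq\mathcal F_k(t)\qquad\text{for all }t\ge0, \tag{11}$$
and these discs lie in one compact subset of $\mathbb C\setminus\{0,1\}$.

*Proof:* The set $\mathcal F_k(t)$ is the image, under the local diffeomorphism $W$, of an open rectangle with finitely many points removed. It is therefore open and connected. Join $w_k(0)$ to $w_k^*$ by a polygonal path $\Gamma\subset\mathcal F_k(0)$. The sets $\mathcal F_k(\tau)$ increase to $\mathcal F_k(0)$ as $\tau\downarrow0$. Hence, for some $\tau\in(0,T_k]$, the set $\mathcal F_k(\tau)$ contains a compact neighborhood of $\Gamma$.

Let $\hat w_k$ traverse $\Gamma$ during $[0,\tau]$ and then stop. For small $\gamma_k$, all the discs lie in that neighborhood, which gives (11) for $t\le\tau$. For $t\ge\tau$ and small $\gamma_k$, (11) holds because $W$ has a Lipschitz local inverse at $w_k^*$. ∎

For $k\in\mathcal C$ we replace (7) by
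$$e_k=(\operatorname{sgn}p_{ij})\,(\hat w_k-w_k). \tag{12}$$

### C. Controller Design

The design uses Assumption 3. If it fails and $\rho_\infty>0$, we first move the targets of the bearing followers, in increasing order of index, by less than $\varepsilon\rho_\infty/2$ each. This can be done so that the points remain distinct and Assumption 3 holds. We then design for the new target with accuracy $\varepsilon/2$, which implies (4) for the original target. The targets of the core are unchanged.

*1) Selection of the Performance Bounds:* Fix a core $\mathcal C$ and times $0=T_2<T_3<\dots<T_n=T$. Choose tolerances
$$0=\varepsilon_2<\varepsilon_3\le\dots\le\varepsilon_n<\min\Big\{\varepsilon,\ \tfrac12\min_{i\ne j}|q_{ij}|\Big\}$$
and widths $\gamma_k>0$ as follows. For $k\notin\mathcal C$, require
$$B_k\varepsilon_k\le\frac{\chi_k^2}9,\qquad \gamma_k=\frac{\chi_k^2B_k\varepsilon_k}{96},\qquad B_k\varepsilon_{k-1}\le\frac{\chi_k\gamma_k}{200}. \tag{13}$$
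For $k\in\mathcal C$, require (11) and
$$(1+2|w_k^*|)\,\varepsilon_{k-1}\le\frac{\varepsilon_k}2,\qquad (1+|q_{ij}|)\,\gamma_k\le\frac{\varepsilon_k}2. \tag{14}$$
These conditions are met by choosing $\varepsilon_n,\varepsilon_{n-1},\dots,\varepsilon_3$ small enough, in this order. The tolerances do not depend on the disturbances or the initial positions. A core follower chooses $\hat w_k$ and $\gamma_k$ from its own initial measurement. Put $\varrho_k(t)=\gamma_k\rho(t)$.

*2) Approach Maneuver:* An approach maneuver of agent $k$ is specified by an interval $[t_1,t_1+\tau)$, a measured vector $v$ and a stopping test. The test is made at the instants $t_m=t_1+\tau(1-1/m)$, $m\ge1$. If it fails at $t_m$, the agent applies
$$u_k^{[k]}(t)=\big\lfloor m\,v^{[k]}(t_m)\big\rfloor,\qquad t_m\le t<t_{m+1}, \tag{15}$$
where $\lfloor\cdot\rfloor$ rounds down the real and imaginary parts. The rounding leaves only countably many possible inputs, which will be used to exclude collocations.

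**Lemma 3.** Let $v$ be bounded. Suppose there are a Lipschitz curve $g$ and $\mu>0$ such that $\langle p_k-g,v\rangle\le-\mu$ at every $t_m$ at which the test fails. Then the test is passed after finitely many steps. In particular, the input (15) is bounded.

*Proof:* See Appendix B. ∎

*3) Proposed Control Laws:* The regulation law is
$$u_k=\frac{e_k}{\varrho_k(t)-|e_k|}. \tag{16}$$
A core follower applies (16), with the error (12), from $t=0$. Any other follower uses the error (7) in three stages:

1. It applies $u_k=0$ on $[0,T_{k-1})$.
2. It performs an approach maneuver on $[T_{k-1},T_k)$, with $v=e_k$ and the test $|e_k|<\varrho_k/2$.
3. Once the test is passed, it applies (16) for all later times.

Formula (16) is equivariant under rotations, so all stages can be implemented in the local frame.

### D. Stability Analysis

We begin with the nominal case, in which the error (7) can be used directly as the input. The resulting vector field is discontinuous at collocations. In the next theorem only, solutions are those of the differential inclusion obtained by replacing $\operatorname{sgn}0$ with the closed unit disc.

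**Theorem 1.** Let Assumptions 2 and 3 hold, let the leaders rest at distinct points, and let all disturbances be zero. Let each follower apply $u_k=\kappa_ke_k$, with $e_k$ as in (7) and any $\kappa_k>0$. From every initial configuration, solutions exist on $[0,\infty)$, and each satisfies
$$\max_k|x_k(t)|\le C\exp(-\mu t)\max_k|x_k(0)|.$$
Here $C$ depends only on the target and the graph, and $\mu>0$ can be chosen uniformly over bounded sets of initial errors.

*Proof:* See Appendix C. ∎

Our main result allows moving leaders and disturbances.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $T,\varepsilon>0$ and a performance function $\rho$ be given. Suppose that Assumption 3 holds or that $\rho_\infty>0$. Let $\mathcal C$ be a core, possibly empty, whose members start apart from their neighbors and satisfy (9) at $t=0$. The other followers may start anywhere. For all bounded disturbances and Lipschitz headings, the closed loop of Section III-C has a unique solution on $[0,\infty)$, and:

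1. The inputs $u_k$ and errors $x_k$ of all followers are bounded, and (4) holds.
2. Every $k\in\mathcal C$ satisfies (9) for all $t\ge0$, and its distances to its neighbors are bounded above and away from zero.
3. For a follower $k\notin\mathcal C$, fix $\delta_k$, $\vartheta_k$ and the motion of agents $1,\dots,k-1$. Then, for Lebesgue-almost every $p_k(0)$, we have $p_k(t)\ne p_i(t)$ for all $i<k$ and all $t\ge0$.

*Proof:* See Appendix D. The argument is an induction along the graph. Parts (a) and (b) of Lemma 1 show that the approach maneuver ends and that a small measured error implies a small position error. Part (c) then keeps the measured error within its bound. ∎

**Remark 2.** Under the hypotheses of [1, Theorem 2], take all followers as the core, and take for $\rho$ the minimum of the performance functions used there. Statements 1 and 2 then give the guarantees of that theorem, for our laws. They also cover initial and desired edge-angles equal to zero and bounds that tend to zero, both of which [1] excludes. At the other extreme, agents $4,\dots,n$ may all be bearing followers, and the graph then has $3n-6$ edges.

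**Remark 3.** The exceptional set in statement 3 depends on the disturbances and headings, for the following reason. Consider a bearing follower $k$ with three neighbors and a nondegenerate target. Let $A$ be the signed area of the triangle with vertices $1/p_{ki}$. On a nonempty open set of initial configurations, $A$ has the sign opposite to its sign in the target. If $k$ avoids its neighbors and the errors become small, then $A$ vanishes at some time $t_0$. At that time the four agents lie on a circle or a line.

Suppose that the inputs stay bounded for a short time when the measurements are frozen at $t_0$. Bounded disturbances can then hold agents $1,\dots,k-1$ still and carry $k$ along that circle or line into a neighbor. By the inscribed angle theorem, its three bearings turn at a common rate, so a rotation of its frame hides the motion. No controller with this boundedness property can therefore exclude collocation on that open set for all disturbances and headings at once.

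### E. Necessity of the Sensing Assumption

A *protocol* assigns to each follower a local input that depends causally on time and on that follower's measurements. Arbitrary memory is allowed. We require that, for each $k$, the closed loop of agents $1,\dots,k$ has exactly one solution on each interval $[0,t]$.

**Theorem 3.** Suppose that some follower $k$ violates Assumption 2. There is $\varepsilon>0$, depending only on the target, such that for any $T$ and $\rho$ no protocol achieves (4) with bounded inputs for all bounded disturbances, Lipschitz headings and leader motions satisfying Assumption 1. This remains true for constant headings if $k$ has at most one neighbor, or if $k$ is not collinear with its two neighbors in the target.

*Proof:* See Appendix E. ∎

Combine this with Theorem 2 for $\mathcal C=\emptyset$. When $\rho_\infty>0$, objective (4) is achievable for every $\varepsilon$ and $T$ if and only if Assumption 2 holds.

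### F. Formation Control with Constant Orientation

For a bearing follower with two neighbors, the proof of Theorem 3 rotates either its frame or the formation. When neither rotates, the follower can learn the orientation once, by moving between its two neighbors. The stored direction then serves as a third reference point at infinity.

**Corollary 1.** Suppose that every follower has two neighbors and measures only bearings, that the headings are constant, and that $\rho_\infty>0$. For any target and any $T,\varepsilon>0$, there are $\eta>0$ and a protocol with the following property. If the leaders satisfy Assumption 1 and
$$|\operatorname{sgn}s(t)-\operatorname{sgn}s(t')|\le\eta\qquad\text{for all }t,t'\ge T/2, \tag{17}$$
then statements 1 and 3 of Theorem 2 hold, with $\mathcal C=\emptyset$, for arbitrary initial positions and bounded disturbances.

*Proof:* See Appendix F. ∎

The corollary applies to all graphs of [1], which have $2n-3$ edges. The formation may still translate and change scale, and the followers do not know its orientation in advance.

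## IV. Illustrative Example

We compute the error (7) for the six-agent formation of [1, Section IV]. With $\zeta=\exp(\iota\pi/3)$, its target is $q=(0,1,\zeta,1+\zeta,2,2\zeta)$. The neighbor sets of agents $3,4,5,6$ are $\{1,2\}$, $\{2,3\}$, $\{2,4\}$, $\{3,4\}$. Remove the ratio sensors of agents 4, 5 and 6, and give them the additional neighbors 1, 3 and 2, respectively.

Up to a rotation, each of these followers should see its new neighbor at $\sqrt3$ and its old neighbors at $\exp(\pm\iota\pi/6)$. Denote the corresponding bearings by $z_0$ and $z_\pm$. Then (5) gives $c_0=-\sqrt3/9$, $c_\pm=\sqrt3/18\mp\iota/2$, $B^2=7/3$ and $\chi^2=1/42$. Hence
$$e_k=\frac{(\sqrt3+2\iota)z_++(\sqrt3-2\iota)z_--z_0}{3\sqrt7},\qquad k=4,5,6.$$

Each desired position lies outside the triangle of the neighbors, so no positive combination of the bearings vanishes there. With the neighbors in place, consider the arc of their circumcircle that joins the two old neighbors and avoids the new one. All its points give the same angles, since $z_\pm=\exp(\pm\iota\pi/3)z_0$ there. On this arc $e_k=-(1+\sqrt3)z_0/(3\sqrt7)$. The follower therefore backs away from its new neighbor, which brings it closer to its desired position.

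## V. Conclusions

A complex combination of three local bearings can replace the ratio of distances in planar acyclic formations. It gives global convergence, and prescribed performance after a chosen time, under unknown bounded disturbances and maneuvers. The resulting sensing condition is necessary when the frames may rotate. With fixed frames and nearly constant orientation, two bearings suffice for any positive accuracy.

The constants in (13) are conservative and compound along the graph. The input bounds depend on the initial positions and disturbances and may be large. Measurement noise, input saturation, agents of positive size, cyclic graphs and three dimensions are not treated here.

## Appendix A: Proof of Lemma 1

Let $h_i=\operatorname{sgn}y_i$ if $y_i\ne0$, and let $h_i$ be any point of the closed unit disc otherwise. Then $y_i=|y_i|h_i$ and $BF=\sum_i\bar c_ih_i$.

(a) We have $|h_i-1|\le2|y_i-1|$, by (1) if $y_i\neq0$ and trivially otherwise. The tuple $(y_i-1)$ has norm at most $X+\|\nu\|$. Since $BF=\sum_i\bar c_i(h_i-1)$ and $\|c\|\le B$, the Cauchy–Schwarz inequality gives the claim.

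(b) We may assume $x\ne0$. Choose an index $a$ that maximizes $|y_a|$, and put
$$R=|y_a|,\qquad D=\Big(\sum_j|h_j-h_a|^2\Big)^{1/2},\qquad \tilde h=\tfrac13\sum_jh_j,\qquad S=\sum_i\langle y_i,h_i-\tilde h\rangle.$$
The tuple $(h_i-\tilde h)$ has sum zero and norm at most $D$. Substituting (6) and using $\sum_ic_i=0$, we obtain
$$S=-B\langle x,F\rangle+\sum_i\langle\nu_i,h_i-\tilde h\rangle\le-B\langle x,F\rangle+\|\nu\|D. \tag{18}$$
On the other hand, $|h_i-h_j|^2\le2-2\langle h_i,h_j\rangle$ gives
$$S=\frac13\sum_{i,j}|y_i|\big(1-\langle h_i,h_j\rangle\big)\ge\frac16\sum_{i,j}|y_i||h_i-h_j|^2\ge\frac{RD^2}6. \tag{19}$$

We next bound $RD$ from below. Let $\omega=\bar h_a$ if $R>0$, and $\omega=1$ otherwise. Then $|\omega|=1$ and
$$\operatorname{Im}(\omega y_j)=|y_j|\operatorname{Im}\big(\omega(h_j-h_a)\big).$$
This real tuple has norm at most $RD$, and subtracting its mean does not increase the norm. The centered tuple has the entries $-\operatorname{Im}(c_j\omega x)+\operatorname{Im}(\omega(\nu_j-\tilde\nu))$, where $\tilde\nu$ is the mean of $\nu$. By (5),
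$$RD\ge\chi X-\|\nu\|\ge\chi X/2>0.$$
In particular, $\|\nu\|\le\chi X/24\le RD/12$. Now (18) and (19) give
$$-B\langle x,F\rangle\ge\frac{RD^2}{12}=\frac{(RD)^2}{12R}\ge\frac{\chi^2X^2}{48R}.$$
Finally, $R\le1+X+\|\nu\|\le1+2X$.

(c) Put $\beta=\chi^2/8$. Then $|y_i-1|\le\beta\le1/8$, so $F$ is smooth near $(x,\nu)$. The derivative of $\operatorname{sgn}$ at $y_i$ in a direction $d$ is $\iota h_i\operatorname{Im}(d/y_i)$. Since $|h_i-1|\le2\beta$ and $|1/y_i-1|\le2\beta$, it differs from $\iota\operatorname{Im}d$ by at most $4\beta|d|$. Taking $d=-b_i\xi$, we get
$$B\langle\xi,\partial_xF[\xi]\rangle\le-\sum_i\operatorname{Im}(c_i\xi)\operatorname{Im}(b_i\xi)+4\beta B^2|\xi|^2.$$
Because $\sum_ic_i=0$, the sum equals $\sum_i\operatorname{Im}(c_i\xi)^2$, which is at least $\chi^2B^2|\xi|^2$. The claim follows from $4\beta=\chi^2/2$. ∎

## Appendix B: Proof of Lemma 3

Suppose the test is never passed. We have $t_{m+1}-t_m=\tau/(m(m+1))$. If $L$ is a Lipschitz constant of $\vartheta_k$, then on $[t_m,t_{m+1})$,
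$$|u_k(t)-mv(t_m)|\le\sqrt2+\frac{L\tau\,|v(t_m)|}{m+1},$$
which is bounded uniformly in $m$. Since $\delta_k$ and $\dot g$ are bounded, $P_m=p_k(t_m)-g(t_m)$ satisfies
$$P_{m+1}=P_m+\frac{\tau}{m+1}v(t_m)+O(m^{-2}).$$
Hence $|P_m|=O(\ln(m+1))$, and
$$|P_{m+1}|^2\le|P_m|^2-\frac{2\mu\tau}{m+1}+O\big(m^{-2}\ln(m+1)\big).$$
The last term is summable and the harmonic series diverges. Thus $|P_m|^2\to-\infty$, a contradiction. ∎

## Appendix C: Proof of Theorem 1

The right-hand side of the inclusion is bounded and upper semicontinuous, with nonempty compact convex values. Such an inclusion has a solution on $[0,\infty)$ from every initial point [22, §7]. By (8), $\dot x_k=\kappa_kF/|s|$.

Suppose that $\max_{i<k}|x_i(t)|\le M_{k-1}\exp(-\mu_{k-1}t)$. For $k=3$ this holds with $M_2=0$ and $\mu_2=1$. Define
$$M_k=\max\Big\{|x_k(0)|,\ \frac{24\sqrt2}{\chi_k}M_{k-1}\Big\},\qquad \mu_k=\min\Big\{\mu_{k-1},\ \frac{\kappa_k\chi_k^2B_k}{48|s|(1+2B_kM_k)}\Big\}.$$
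Whenever $|x_k|>M_k\exp(-\mu_kt)$, (8) shows that Lemma 1(b) applies. Since $X/(1+2X)$ is increasing, for almost all such times we have
$$\frac{d}{dt}|x_k|\le-\frac{\kappa_k\chi_k^2}{48|s|}\,\frac{B_k|x_k|}{1+2B_k|x_k|}\le-\mu_kM_k\exp(-\mu_kt).$$
Thus $|x_k|-M_k\exp(-\mu_kt)$ cannot become positive, which completes the induction. The recursions for $M_k$ and $\mu_k$ give the stated properties of $C$ and $\mu$. ∎

## Appendix D: Proof of Theorem 2

We use a standard fact [22, §1]. Suppose the right-hand side of a differential equation on an open domain is measurable in time, locally bounded, and Lipschitz in the state on a neighborhood of each point. Then there is a unique maximal solution, and if it ends in finite time, its graph leaves every compact subset of the domain. We also need the usual funnel estimate.

**Lemma 4.** Let $\varrho>0$ have Lipschitz constant $L$. Let $E$ be locally absolutely continuous on $[t_0,t_{\max})$, with $0\le E<\varrho$ and $E(t_0)\le\varrho(t_0)/2$. Suppose that, for constants $\mu,\Delta>0$,
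$$\dot E\le-\mu\frac{E}{\varrho-E}+\Delta \tag{20}$$
for almost all $t$ with $E(t)>0$. Then $E\le\theta\varrho$ for a constant $\theta<1$ that depends only on $\mu,\Delta,L$.

*Proof:* Choose $\theta\in[1/2,1)$ with $\mu\theta/(1-\theta)\ge\Delta+L$. The function $E-\theta\varrho$ is initially nonpositive. Its derivative is nonpositive almost everywhere on the set where the function is positive. It therefore stays nonpositive. ∎

By the first paragraph of Section III-C, we may suppose that Assumption 3 holds. From (2) and (3),
$$\dot x_k=\frac{u_k+\delta_k-\dot p_1-(q_k+x_k)\dot s}{s}. \tag{21}$$
We prove by induction on $k$ that $p_k$ exists uniquely on $[0,\infty)$, that $u_k$ is bounded, that
$$|x_k(t)|\le\varepsilon_k\rho(t)\qquad\text{for }t\ge T_k, \tag{22}$$
and that statement 2 or 3 holds, as appropriate. These claims imply that $p_k$ is Lipschitz and $x_k$ is bounded. By (21), $x_k$ is then Lipschitz too. For the leaders, $p_1,p_2$ are Lipschitz and $x_1=x_2=0$. Fix $k\ge3$ and assume the claims for the earlier followers.

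### Case 1: $k\notin\mathcal C$

We drop the index of $B_k,\chi_k,\varrho_k$ and write $X=B|x_k|$. By (8), (13) and the induction hypothesis, $\nu$ is Lipschitz and
$$\|\nu(t)\|\le\chi\varrho(t)/100\qquad\text{for }t\ge T_{k-1}. \tag{23}$$

*Phase I (the approach ends).* Suppose the test fails at $t_m$, so that $|F|\ge\varrho/2$. Lemma 1(a) and (23) give $X\ge\varrho/4-\varrho/100=24\varrho/100$. Hence $\|\nu\|\le\chi X/24$, and Lemma 1(b) yields
$$\langle p_k-p_k^*,e_k\rangle=|s|\,\langle x_k,F\rangle\le-\frac{\chi^2\inf|s|}{48B}\,\frac{X^2}{1+2X}.$$
Since $X\ge24\varrho(T_k)/100$, the right-hand side is at most a negative constant. Moreover, $|e_k|\le\sqrt3$ and $p_k^*$ is Lipschitz. By Lemma 3, the test is passed at some $t_0\in[T_{k-1},T_k)$, and $u_k$ is bounded on $[0,t_0)$.

*Phase II (a small measured error implies a small position error).* We claim that, for $t\ge T_{k-1}$ and any value of $x_k$,
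$$|F|<\varrho\quad\Longrightarrow\quad|x_k|<\varepsilon_k\rho\ \text{ and }\ X+\|\nu\|\le\chi^2/8. \tag{24}$$
Put $X_0=B\varepsilon_k\rho=96\varrho/\chi^2$. By (13), $X_0\le\chi^2/9$. If $X\ge X_0$, then (23) gives $\|\nu\|\le\chi X/24$, and Lemma 1(b) gives
$$|F|\ge\frac{\chi^2X}{48(1+2X)}\ge\frac{\chi^2X_0}{48(1+2X_0)}\ge\frac{\chi^2X_0}{96}=\varrho.$$
So $|F|<\varrho$ forces $X<X_0$. Since $\|\nu\|\le X_0/9600$, the second part of (24) follows as well.

*Phase III (regulation).* Let $\Omega=\{(t,x):t\ge t_0,\ |F(x,\nu(t))|<\varrho(t)\}$. By (24) and Lemma 1(c), $F$ is smooth near $(x,\nu(t))$ for every $(t,x)\in\Omega$. Hence $\Omega$ is open in $[t_0,\infty)\times\mathbb C$, and (21) with (16) has a unique maximal solution in $\Omega$, on an interval $[t_0,t_{\max})$. Along it, $x_k$ is bounded by (24), so
$$\dot x_k=\frac{F}{|s|(\varrho-|F|)}+\text{a bounded term}.$$
The derivatives of $F$ are bounded on the compact set $\{X+\|\nu\|\le\chi^2/8\}$, and $\dot\nu$ is bounded. By Lemma 1(c), $E=|F|=|e_k|$ satisfies (20) with $\mu=B\chi^2/(2\sup|s|)$ and some $\Delta$ independent of $t_{\max}$. Lemma 4 gives $|F|\le\theta\varrho$.

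If $t_{\max}$ were finite, the graph of the solution would stay in
$$\{(t,x):t_0\le t\le t_{\max},\ B|x|+\|\nu(t)\|\le\chi^2/8,\ |F|\le\theta\varrho(t)\},$$
which is a compact subset of $\Omega$. Hence $t_{\max}=\infty$. For $t\ge t_0$ we have $|u_k|\le\theta/(1-\theta)$ and, by (24), $|x_k|<\varepsilon_k\rho$. This proves (22).

*Statement 3.* For $t\ge t_0$ and $i<k$, we have $|x_i|+|x_k|\le2\varepsilon_n<|q_{ki}|$, so $p_k\ne p_i$. On $[0,t_0)$, the local input is determined by a finite sequence of Gaussian integers. It therefore belongs to a countable family $\mathcal U$ of bounded step functions, and this family does not depend on $p_k(0)$. If $p_k(t)=p_i(t)$ for some $t\le t_0$, then
$$p_k(0)=p_i(t)-\int_0^t\big(\exp(\iota\vartheta_k(t'))\,U(t')+\delta_k(t')\big)\,dt'$$
for some $U\in\mathcal U$. For fixed $i$ and $U$, the right-hand side traces a Lipschitz curve, which has planar measure zero. A countable union of such curves also has measure zero.

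### Case 2: $k\in\mathcal C$

Let $i<j$ be the neighbors of $k$. The distance $|p_{ij}|$ is bounded above and away from zero. This follows from Assumption 1 if $j=2$, and from statement 2 for agent $j$ otherwise.

Since $e_k(0)=0$, there is a unique maximal solution in the region $|e_k|<\varrho_k$. On this region $w_k$ is bounded by Lemma 2. From (10), (12) and (16),
$$\dot w_k=\frac{\hat w_k-w_k}{|p_{ij}|(\varrho_k-|e_k|)}+\frac{\delta_k-(1-w_k)\dot p_i-w_k\dot p_j}{p_{ij}}.$$
The last term and the derivative of $\hat w_k$ are bounded. So $E=|e_k|$ satisfies (20) with $\mu=1/\sup|p_{ij}|$, and Lemma 4 gives $|e_k|\le\theta\varrho_k$. As in Phase III, the solution is global and $u_k$ is bounded.

Inclusion (11) gives (9). We have $|p_{ki}|=|w_k||p_{ij}|$ and $|p_{kj}|=|1-w_k||p_{ij}|$, and $w_k$ stays in a compact subset of $\mathbb C\setminus\{0,1\}$. This proves statement 2. Finally,
$$x_k=(1-w_k^*)x_i+w_k^*x_j+(w_k-w_k^*)(q_{ij}+x_j-x_i).$$
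For $t\ge T_k$ we have $|w_k-w_k^*|<\gamma_k\rho$ and $|x_i|,|x_j|\le\varepsilon_{k-1}\rho<1/2$. Hence (14) gives (22).

This completes the induction. Objective (4) follows from (22), since $T_k\le T$ and $\varepsilon_k<\varepsilon$. ∎

## Appendix E: Proof of Theorem 3

Suppose a protocol achieves the objective for a small $\varepsilon$. Consider a *nominal run* with $p_1\equiv0$, $p_2\equiv1$, and zero disturbances and headings. In it, all trajectories are Lipschitz, and $|p_l-q_l|<\varepsilon$ for $t\ge T$.

Let primed quantities describe a second motion that agrees with the nominal run up to time $T$. Suppose that agents $1,\dots,k-1$ follow the protocol in it. Suppose also that $p_k'$ and $\vartheta_k'$ are Lipschitz and reproduce the nominal measurements of agent $k$. Then agent $k$ applies its nominal local input, which is bounded. So $p_k'$ is its closed-loop trajectory for the bounded disturbance $\delta_k'=\dot p_k'-u_k'$. It suffices to construct such a motion that violates (4).

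Let $\phi(t)=\min\{1,t-T\}$ for $t\ge T$. The constants in $O(\varepsilon)$ below depend only on the target.

*At most one neighbor.* Let $i$ be the neighbor, or $i=1$ if there is none. Keep the earlier agents and all headings unchanged, and put $p_k'=p_k-\phi\,p_{ki}$. Then $p_{ki}'=(1+\phi)p_{ki}$, so the measurement is unchanged. For $t\ge T+1$ we have $|x_k'|\ge|q_{ki}|-3\varepsilon$, which violates (4) for small $\varepsilon$.

*A bearing follower with two neighbors $i,j$.* For $t\ge T$, the quotient $\zeta=p_{kj}/p_{ki}$ equals $\zeta^*+O(\varepsilon)$, where $\zeta^*=q_{kj}/q_{ki}\notin\{0,1\}$. Fix $\beta>0$ such that $(1+\beta')\zeta^*\ne1$ for all $\beta'\in[0,\beta]$. Keep the earlier agents unchanged, and put
$$\zeta'=(1+\beta\phi)\zeta,\qquad p_k'=p_i+\frac{p_{ij}}{1-\zeta'}.$$
For small $\varepsilon$, this trajectory is Lipschitz and equals $p_k$ at time $T$. Moreover,
$$\frac{p_{ki}'}{p_{ki}}=\frac{1-\zeta}{1-\zeta'},\qquad\frac{p_{kj}'}{p_{kj}}=(1+\beta\phi)\frac{1-\zeta}{1-\zeta'}.$$
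Both bearings thus turn by the same angle. Let $\vartheta_k'$ be the continuous branch of this angle that vanishes at $T$. It is Lipschitz, and it makes the local measurements equal to the nominal ones. For $t\ge T+1$,
$$x_k'=q_{ij}\Big(\frac1{1-(1+\beta)\zeta^*}-\frac1{1-\zeta^*}\Big)+O(\varepsilon).$$
The first term is a nonzero constant, so (4) fails for small $\varepsilon$.

*Two neighbors, constant headings, and $q_i,q_j,q_k$ not collinear.* Let $p_1'\equiv0$ and $p_2'=\exp(\iota\beta\phi)$ for $t\ge T$, and let the followers before $k$ respond according to the protocol. Their trajectories are Lipschitz, and (4) gives $p_l'=\exp(\iota\beta\phi)q_l+O(\varepsilon)$ for $l<k$ and $t\ge T$. With the nominal bearings, solve
$$d_jz_{kj}-d_iz_{ki}=p_j'-p_i'$$
for real $d_i,d_j$. In the limit $\beta=\varepsilon=0$, this system is nonsingular and has the positive solution $(d_i,d_j)=(|q_{ki}|,|q_{kj}|)$. Hence, for a fixed small $\beta>0$ and all small $\varepsilon$, its solution is unique, positive, bounded and Lipschitz.

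Put $p_k'=p_i'-d_iz_{ki}$. This trajectory agrees with $p_k$ at time $T$ and has the nominal bearings. In particular, $z_{ki}'=\operatorname{sgn}q_{ki}+O(\varepsilon)$. For $t\ge T+1$, however, (4) would give $z_{ki}'=\exp(\iota\beta)\operatorname{sgn}q_{ki}+O(\varepsilon)$. These two statements are incompatible for small $\varepsilon$. ∎

## Appendix F: Proof of Corollary 1

Since $\rho_\infty>0$, we may perturb the target as in Section III-C so that no follower is collinear with its two neighbors. For follower $k$ with neighbors $i,j$, use (5) with
$$b_i=1/q_{ki},\qquad b_j=1/q_{kj},\qquad b_l=0.$$
These three numbers are non-collinear. Choose times $T/2=T_2<T_3<\dots<T_n=T$. Choose the tolerances as in Section III-C with $\mathcal C=\emptyset$, and then $\eta\in(0,1)$, so that in addition
$$\Big(B_k+\frac4{|q_{ij}|}\Big)\varepsilon_{k-1}+3\eta\le\frac{\chi_k\gamma_k\rho_\infty}{100},\qquad k=3,\dots,n. \tag{25}$$
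We repeat the induction of Appendix D. Before its regulation stage, follower $k$ applies zero input except during the two maneuvers below.

*Calibration.* On the first half of $[T_{k-1},T_k)$, the follower performs an approach maneuver with $v=z_{ki}+z_{kj}$ and the test $|v|\le\eta$. With $g=(p_i+p_j)/2$,
$$\langle p_k-g,v\rangle=-\tfrac12\big(|p_{ki}|+|p_{kj}|\big)\big(1+\langle z_{ki},z_{kj}\rangle\big)\le-\tfrac14|p_{ij}|\,|v|^2.$$
By the induction hypothesis, $|p_{ij}|\ge(|q_{ij}|-2\varepsilon_n)\inf|s|>0$. Lemma 3 shows that the test is passed at some time $t_c$. Both bearings are then unit vectors, since otherwise $|v|=1$. Furthermore,
$$\frac{p_{ij}}{|p_{ki}|+|p_{kj}|}=z_{kj}-\frac{|p_{ki}|}{|p_{ki}|+|p_{kj}|}\,v,$$
so (1) gives $|\operatorname{sgn}p_{ij}-z_{kj}|\le2\eta$ at $t_c$. It also gives $|\operatorname{sgn}p_{ij}-\operatorname{sgn}(sq_{ij})|\le4\varepsilon_{k-1}/|q_{ij}|$.

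The follower stores the unit vector $\sigma=z_{kj}(t_c)/\operatorname{sgn}q_{ij}$, whose local coordinates are constant because its frame is fixed. By (17),
$$|\sigma-\operatorname{sgn}s(t)|\le3\eta+4\varepsilon_{k-1}/|q_{ij}|\qquad\text{for }t\ge t_c. \tag{26}$$

*Approach and regulation.* Define $e_k$ by (7), with $(\operatorname{sgn}b_l)z_{kl}$ replaced by $\sigma$. Then $e_k=(\operatorname{sgn}s)F(x_k,\nu)$, where
$$\nu_i=b_ix_i,\qquad\nu_j=b_jx_j,\qquad\nu_l=\sigma/\operatorname{sgn}s-1.$$
This $\nu$ is Lipschitz. By (25) and (26), it satisfies the bound in (23) for $t\ge t_c$.

The follower performs the approach maneuver of Section III-C on the second half of $[T_{k-1},T_k)$ and then applies (16). Phases I–III of Appendix D use only Lemma 1 and these two properties of $\nu$, so they apply unchanged. The local input before regulation again belongs to a countable family, so the proof of statement 3 applies as well. ∎

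## References

[1] F. Mehdifar, C. P. Bechlioulis, J. M. Hendrickx, and D. V. Dimarogonas, "2-D directed formation control based on bipolar coordinates," *IEEE Trans. Autom. Control*, vol. 68, no. 7, pp. 4175–4190, 2023; arXiv:2108.00916.

[2] K.-K. Oh, M.-C. Park, and H.-S. Ahn, "A survey of multi-agent formation control," *Automatica*, vol. 53, pp. 424–440, 2015.

[3] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] M. H. Trinh, S. Zhao, Z. Sun, D. Zelazo, B. D. O. Anderson, and H.-S. Ahn, "Bearing-based formation control of a group of agents with leader-first follower structure," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[5] T. Liu and M. de Queiroz, "An orthogonal basis approach to formation shape control," *Automatica*, vol. 129, 109619, 2021.

[6] K. Li, Z. Shen, G. Jing, and Y. Song, "Angle-constrained formation control under directed non-triangulated sensing graphs (extended version)," arXiv:2303.02949.

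[7] J. Zhao, Y. Wu, and H. García de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595, 2026.

[8] J. Bautista Villar, J. Zhao, N. Ryzhov Rando, and H. García de Marina, "Planar formation control on trees is convex in lifted coordinates," arXiv:2612.21932, 2026.

[9] O. Mirzaeedodangeh, F. Mehdifar, and D. V. Dimarogonas, "3D directed formation control with global shape convergence using bispherical coordinates," in *Proc. European Control Conf.*, 2024; arXiv:2403.13609.

[10] M. Basiri, A. N. Bishop, and P. Jensfelt, "Distributed control of triangular formations with angle-only constraints," *Systems & Control Letters*, vol. 59, 2010.

[11] L. Chen, M. Cao, and C. Li, "Angle rigidity and its usage to stabilize multiagent formations in 2-D," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[12] K. E. Bekris, A. A. Argyros, and L. E. Kavraki, "Angle-based methods for mobile robot navigation: Reaching the entire plane," in *Proc. IEEE Int. Conf. Robotics and Automation*, 2004, pp. 2373–2378.

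[13] M. H. Trinh, G.-H. Ko, V. H. Pham, K.-K. Oh, and H.-S. Ahn, "Guidance using bearing-only measurements with three beacons in the plane," *Control Engineering Practice*, vol. 51, 2016.

[14] M. H. Trinh, K.-K. Oh, and H.-S. Ahn, "Angle-based control of directed acyclic formations with three-leaders," in *Proc. Int. Conf. Mechatronics and Control*, 2014.

[15] M. H. Trinh, B.-H. Lee, and H.-S. Ahn, "The Fermat–Weber location problem in single integrator dynamics using only local bearing angles," *Automatica*, vol. 59, 2015.

[16] Z. Lin, L. Wang, Z. Han, and M. Fu, "Distributed formation control of multi-agent systems using complex Laplacian," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[17] S. Zhao, Z. Li, and Z. Ding, "Bearing-only formation tracking control of multiagent systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[18] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, no. 9, pp. 2090–2099, 2008.

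[19] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 7, 2002.

[20] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. IEEE Conf. Decision and Control*, 2019.

[21] Y. Song, Y. Wang, J. Holloway, and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[22] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Dordrecht: Kluwer, 1988.
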